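\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\OU}{\mathsf O}
\newcommand{\Rad}{\mathsf R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\PowLP}{PowLP}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Integrality Gaps for Linear Programming Relaxations\\
of Polynomial Optimization over the Sphere}
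\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear program (LP) can bound the maximum of a degree-$d$ form $P$ on
$\Sph^{n-1}$ by maximizing a linearization of $P^{q/d}$ over a region fixed
in advance. Ghosh proved integrality gaps for such programs on random
spherical harmonics. His bounds are known to be sharp when the LP uses only
moments through degree $q$ and $q$ is fixed.

We determine the optimal gap with no restriction on the variables of the LP.
For $d\ge2$, $d\mid q$, $q\le n$ and $C_d\,q\log(en/q)\le\log M\le n$, the
best extended formulation with $M$ inequalities has gap
\[
 \Theta_d\bigl((n/\log M)^{(d-1)/2}\bigr).
\]
The lower bound improves the previous one by a factor $(\log M)/q$, and it
holds with high probability on random harmonics when $q=o(n)$. For LPs on
the moments through an even degree $D$, where $q\le D\le n$ and
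$C_dD\log(en/D)\le\log M\le n$, we show that the optimal gap is
$\Theta_d((n/D)^{d/2-1}\sqrt{n/\log M})$. All constants depend only on $d$.
Odd degrees and the direct objective $q=d$ are included. The main tool is a
dimension-free positivity lemma for a signed Gaussian functional.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $P$ be a real form of degree $d\ge2$ in $n$ variables. We study upper
bounds on
\[
 \|P\|_\infty=\max_{x\in\Sph^{n-1}}|P(x)|
\]
that come from a linear program whose constraints do not depend on $P$. The
designer of such a program chooses how many inequalities to use, which
functions of $x$ become variables, and which power of $P$ is linearized. We
find how the best approximation factor depends on these choices.

\subsection{Algorithms and lower bounds on the sphere}

\paragraph{Semidefinite relaxations.}
Bhattiprolu, Ghosh, Guruswami, Lee and Tulsiani \cite{BGGLT} showed that
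degree-$q$ sum-of-squares (SoS), applied to $P^{q/d}$, approximates
$\|P\|_\infty$ within $O_d((n/q)^{d/2-1})$. Jeronimo, Wu and Xu \cite{JWX}
gave a shorter analysis. Both arguments fix $d-2$ arguments of the tensor of
$P$ and bound the remaining quadratic form spectrally, as do the
sphere-covering algorithms of \cite{HHJL}.

\paragraph{Linear relaxations.}
Ghosh \cite{Ga} considered even $d$, $2d\mid q$, and LPs with $M\le n^{Cq}$
valid polynomial inequalities of degree at most $q$. He proved a gap of order
$(n/q)^{(d-1)/2}/\sqrt{q\log n}$ on random harmonics, and asked for the sharp
dependence on $q$ and $M$. The revised version \cite{Gb} contains the
strongest earlier results that we know. Its Theorem~1.3 raises the gap to
\begin{equation}\label{eq:old-moment}
 \Omega_d\bigl((n/q)^{d/2-1}\sqrt{n/\log M}\bigr),
\end{equation}
and its Theorem~1.1 shows that this is optimal for fixed $q$ and
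$C_{d,q}\log n\le\log M\le n$. For arbitrary extended formulations, its
Theorem~1.2 gives
\begin{equation}\label{eq:old-lift}
 \Omega_d\Bigl(\frac q{\log M}\Bigl(\frac n{\log M}\Bigr)^{(d-1)/2}\Bigr).
\end{equation}

\paragraph{Extended formulations.}
Fawzi \cite{Faw} used hypercontractivity to show that approximating the
spectraplex within a factor two in Gaussian width needs
$\exp(\Omega(n^{1/3}))$ inequalities. This corresponds to $d=q=2$.
Brown-Cohen and Raghavendra \cite{BR} derived LP lower bounds for random
constraint satisfaction problems from a planted distribution. Kothari and Lin
\cite{KL}, followed by Pelleriti and Pokutta \cite{PP}, obtained nearly
exponential and exponential semidefinite lower bounds for constraint
satisfaction by decomposing noisy factors recursively.

\subsection{The model and the main theorem}

Let $r\ge1$ be an integer with $q=dr\le n$. A \emph{test} is any function
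$g:\Sph^{n-1}\to[0,\infty)$. A finite family $\cG$ of tests has \emph{degree
at most $D$} if its members are polynomials of degree at most $D$. The value
$D=\infty$ means no restriction at all. Put
\begin{align*}
 \val_\cG(f)&=\inf\{U: U-f\in\operatorname{cone}(\cG\cup\{1\})
        \text{ on }\Sph^{n-1}\},\\
 \PowLP_{q,\cG}(P)&=\Bigl(\max_{\pm}\val_\cG\bigl((\pm P)^r\bigr)\Bigr)^{1/r}
        \ \ge\ \|P\|_\infty .
\end{align*}
For even $r$ and $D=q$ this is the value studied in \cite{Ga}. For $D=\infty$
it covers every extended formulation with $|\cG|$ inequalities; see
Section~\ref{sec:model}.

The random input $W$ is a standard Gaussian vector, for the Frobenius inner
product of coefficient tensors, either in the space of harmonic forms of
degree $d$ or in the space of all forms of degree $d$. The first choice is a
positive multiple of the random harmonic of \cite{Ga}, and scaling does not
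affect the gap. The second is the Gaussian tensor model.

\begin{theorem}[Main theorem: gaps for all linear programs]\label{thm:main}
For every $d\ge2$ there is $c_d>0$ such that the following holds. Let
$q\le D\le\infty$, let $\cG$ be a fixed family of at most $M$ tests of degree
at most $D$, and let $s\ge\max\{q,\log M\}$. In either random model, with
probability at least $1-e^{-s}-3e^{-c_dn/q}$,
\begin{equation}\label{eq:main}
 \frac{\PowLP_{q,\cG}(W)}{\|W\|_\infty}
 \ge c_d\Bigl(\frac n{\min\{D,s\}}\Bigr)^{d/2-1}\sqrt{\frac ns}.
\end{equation}
In particular, the gap is at least $c_d(n/s)^{(d-1)/2}$ for arbitrary tests.
\end{theorem}

\begin{theorem}[Matching relaxations]\label{thm:upper}
For every $d\ge2$ there is $C_d$ such that, in each case below, some family
$\cG$ of at most $e^{C_ds}$ tests satisfies the stated bound for all forms
$P$ of degree $d$.
\begin{enumerate}
\item[(a)] If $q\log(en/q)\le s\le n$, the bound is
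$\PowLP_{q,\cG}(P)\le C_d(n/s)^{(d-1)/2}\|P\|_\infty$.
\item[(b)] If $D$ is even, $q\le D\le n$ and $D\log(en/D)\le s\le n$, then
$\cG$ has degree at most $D$ and the bound is
$\PowLP_{q,\cG}(P)\le C_d(n/D)^{d/2-1}\sqrt{n/s}\,\|P\|_\infty$.
\end{enumerate}
\end{theorem}

Let $\Gap(q,D,M)$ be the infimum of
$\sup_{P\ne0}\PowLP_{q,\cG}(P)/\|P\|_\infty$ over families of at most $M$
tests of degree at most $D$.

\begin{corollary}[The optimal gap]\label{cor:opt}
Let $D$ be even with $q\le D\le n$. Then
\begin{align*}
 \Gap(q,\infty,M)&=\Theta_d\bigl((n/\log M)^{(d-1)/2}\bigr)
   &&\text{if }C_d\,q\log\tfrac{en}q\le\log M\le n,\\
 \Gap(q,D,M)&=\Theta_d\bigl((n/D)^{d/2-1}\sqrt{n/\log M}\bigr)
   &&\text{if }C_dD\log\tfrac{en}D\le\log M\le n.
\end{align*}
\end{corollary}

The lower limits on $M$ ask that it exceed a fixed power of the number of
moments of degree at most $q$, respectively $D$.

\subsection{Comparison with the earlier bounds}

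\paragraph{Arbitrary lifts.}
Theorem~\ref{thm:main} removes the factor $q/\log M$ from
\eqref{eq:old-lift}. For fixed $q$ it changes the required size as follows,
and both new exponents are optimal.
\begin{center}
\begin{tabular}{lcc}
Target factor & $\log M$ from \eqref{eq:old-lift} & $\log M$ from
Theorem~\ref{thm:main}\\ \hline
constant & $\Omega(n^{(d-1)/(d+1)})$ & $\Omega(n)$\\
the SoS guarantee $O(n^{d/2-1})$ & $\Omega(n^{1/(d+1)})$ &
$\Omega(n^{1/(d-1)})$
\end{tabular}
\end{center}

\paragraph{Moment LPs.}
At $D=q$, the bound \eqref{eq:main} is \eqref{eq:old-moment}, which \cite{Gb}
proves with $e^{-n}$ in place of our error term $3e^{-c_dn/q}$. Our
contribution in that case is the upper bound. It shows that
\eqref{eq:old-moment} is sharp uniformly in $q$, and so answers the question
of \cite{Ga} in the range of Corollary~\ref{cor:opt}. Taking $D>q$ covers
the direct objective at every level of a hierarchy. In the stated ranges,
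the power $r$ affects the optimal gap only by a constant factor.

\subsection{Proof overview}

We work in Gaussian space. For a Gaussian tensor $G$ we construct a signed
functional $\cL_G$ that pairs the degree-$j$ Hermite polynomials of $G$ with
the degree-$dj$ Hermite coefficients of a test. This is the shape suggested
by pseudo-calibration \cite{HKP,BR}. The witnesses of \cite{Ga,Gb} use one
nonconstant term and bound it in absolute value. At the scale needed here,
single terms can be exponentially larger than the mean of the test, so we
must control the sign of their sum.

It suffices to show that $\E_G[\one_A(G)\cL_G(\one_B)]$ is almost nonnegative
for all sets $A,B$. Call a set thick if a short noise step from any of its
points stays inside with constant probability. Every set splits into a thick
part and a part whose norm is greatly reduced by noise. This pruning adapts
that of Raz and McKenzie \cite{RM}. For a thick set, we show that the
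derivatives after one noise step are dominated pointwise by the function
after nine steps. Grothendieck's inequality then lets us lower the degree of
the functional by one. Gaussian binomial coefficients make the two amounts of
noise fit an exact recurrence. Each branch of the recursion either reaches
degree zero, where the functional is positive, or becomes exponentially
small. The idea of spending a little noise and recursing on a smaller
nonnegative remainder comes from \cite{KL}. Finally, a Wiener chaos expansion
shows that the objective is concentrated around a large mean.

\paragraph{Organization.}
Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:lower}
proves the main lemma and the main theorem. Section~\ref{sec:upper} builds the
matching relaxations. Appendix~\ref{app:tensor} proves a moment estimate.

\section{Preliminaries}\label{sec:prelim}

Constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $d$ and
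may change between occurrences. We write $|\cdot|$ for Euclidean and
Frobenius norms, $\gamma$ for standard Gaussian measure, and
\[
 (m)_j=m(m+1)\cdots(m+j-1),\qquad \Rad_{m,j}=m(m+2)\cdots(m+2j-2).
\]
Thus $\E|x|^{2j}=\Rad_{m,j}$ for a standard Gaussian $x\in\R^m$. Forms are
identified with symmetric tensors.

\subsection{Tests, moment relaxations and lifts}\label{sec:model}

By LP duality, $\val_\cG(f)$ is the supremum of $\cL(f)$ over linear
functionals with $\cL(1)=1$ and $\cL(g)\ge0$ for $g\in\cG$. Their domain may
be any finite-dimensional space of functions on the sphere that contains $1$,
$f$ and $\cG$. So each family defines an LP with $|\cG|$ inequalities. For
finite $D$ it is the usual LP on moments through degree $D$.

Conversely, fix a polyhedron with $M$ inequalities and any number of
equations, together with any map $\phi$ from the sphere into it. The slacks
of the inequalities at $\phi(x)$ form a family $\cG$ of $M$ tests. If $h$ is
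affine and $h\circ\phi=f$, Farkas' lemma shows that the supremum of $h$ on
the polyhedron is at least $\val_\cG(f)$.

For lower bounds we may assume that the tests $g_1,\dots,g_M$ are bounded and
Borel. Indeed, consider all $y\in\R^M$ for which $f_y=\sum_iy_ig_i$ is a
polynomial on the sphere. Replace $(g_i(x))_i$ by the shortest vector $z\ge0$
satisfying $\ip yz=f_y(x)$ for all these $y$. The new tests are semialgebraic,
and every certificate for a polynomial is preserved. An unbounded test cannot
occur in such a certificate with positive weight, so it can be discarded.

\subsection{Hermite coefficients and Gaussian noise}

Define the Hermite tensors by
$e^{\ip\xi y-|\xi|^2/2}=\sum_j\ip{H_j(y)}{\xi^{\otimes j}}/j!$, and put
$\hat f_j=\E[fH_j]$. For smooth $f$ with derivatives of polynomial growth,
$\hat f_j=\E\nabla^jf$. Orthogonality and hypercontractivity \cite{Jan} give
\begin{equation}\label{eq:hermite}
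 |\hat f_j|\le\sqrt{j!}\,\|f\|_2,\qquad
 \|\ip{H_j}X\|_2\le\sqrt{j!}\,|X|,\qquad
 \|Y\|_p\le p^{j/2}\|Y\|_2
\end{equation}
for every tensor $X$ of order $j$, every $Y$ in the $j$th Wiener chaos, and
$p\ge2$.

The Ornstein--Uhlenbeck operator is
$\OU_tf(y)=\E f(e^{-t}y+\sqrt{1-e^{-2t}}Z)$, with $Z$ standard Gaussian. It
multiplies $\hat f_j$ by $e^{-jt}$. Moving $y$ by $v$ has the same effect as
moving $Z$ by $v/\sqrt{e^{2t}-1}$. Hence, for Borel $A$,
\begin{align}
 |\nabla^l\OU_t\one_A|&\le\sqrt{l!}\;t^{-l/2}\sqrt{\OU_t\one_A},
   \label{eq:deriv}\\
 \bigl(\OU_t\one_A(y')\bigr)^2&\le e^{|y-y'|^2/(2t)}\,\OU_t\one_A(y).
   \label{eq:harnack}
\end{align}
The first bound is \eqref{eq:hermite} in the variable $Z$. The second, a case
of Wang's Harnack inequality \cite{Wang}, is Cauchy--Schwarz applied to the
density of a shifted Gaussian. We also use Gaussian concentration in the form
\cite{Mau}
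\begin{equation}\label{eq:maurey}
 \gamma(A)\,\E\exp\bigl(\dist(Z,A)^2/4\bigr)\le1\qquad(\gamma(A)>0).
\end{equation}

For $f\ge0$ put $\|f\|_*=\int_0^\infty\sqrt{\gamma(f>t)}\,dt$. This quantity
is monotone and homogeneous, and $\|\one_A\|_*=\sqrt{\gamma(A)}$. The
inequalities of Minkowski, Markov and Jensen give, in that order,
\begin{equation}\label{eq:star}
 \|f\|_2\le\|f\|_*\le2\|f\|_4,\qquad
 \|f\|_*\le\sqrt{\E f}\quad\text{if }0\le f\le1.
\end{equation}

\subsection{Further standard tools}

\begin{fact}[Grothendieck's inequality; see \cite{Pis}]\label{fact:groth}
Let $K$ be an integrable real kernel on a product of probability spaces.
Suppose $|\iint K(y,x)\chi(y)\chi'(x)|\le N$ for all measurable $\chi,\chi'$
with values in $[-1,1]$. Then $|\iint K(y,x)\ip{u(y)}{u'(x)}|\le2N$ for all
measurable $u,u'$ with values in a Euclidean unit ball.
\end{fact}

\begin{fact}[Nets for halfspaces \cite{HW,BEHW}]\label{fact:net}
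Let $\psi$ be a measurable map from a probability space to $\R^N$, and let
$0<\epsilon<1/2$. Some set of $O((N/\epsilon)\log(N/\epsilon))$ points meets
every preimage of a halfspace that has probability at least $\epsilon$.
\end{fact}

On the sphere, a form $f$ of degree $k$ satisfies
\begin{equation}\label{eq:sph-hc}
 \|f\|_4\le3^{k/2}\|f\|_2.
\end{equation}
This follows from the same Gaussian inequality \cite{Jan} by separating the
radius. Apply it to the even and odd parts of a polynomial $g$ of degree at
most $D$, where $D\ge1$, and use $\|g\|_2\le\|g\|_1^{1/3}\|g\|_4^{2/3}$. This
yields
\begin{equation}\label{eq:l4l1}
 \|g\|_4\le C^D\|g\|_1 .
\end{equation}

\subsection{The random input}

Put $m=\lfloor n/2\rfloor$, $\cT=\Sym^d(\R^m)$ and $\lambda=2^{-d/2}$. Let
$Q\in\cT$ be the restriction of $W$ to the first $m$ coordinates.

\begin{lemma}\label{lem:input}
In both models, $\|W\|_\infty\le C\sqrt n$ with probability at least
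$1-e^{-n}$. The covariance of $Q$ is at most the identity, and
$\E Q(x)^2=v|x|^{2d}$ for some $v\in(0,1]$. On an enlarged probability space,
$Q=\lambda G+G'$, where $G$ is standard Gaussian in $\cT$ and $G'$ is an
independent centered Gaussian.
\end{lemma}
\begin{proof}
By rotation invariance, $W(x)$ has the same variance $v\le1$ at every unit
vector. Bernstein's inequality on great circles shows that a $1/(4d)$-net
determines $\|W\|_\infty$ within a factor two. Such a net needs at most
$(1+8d)^n$ points, and a union bound proves the first claim.

It remains to place the covariance of $Q$ between $\lambda^2I$ and $I$. In
the tensor model it equals $I$. In the harmonic model, $\ip Qf$ has variance
$|\Pi f|^2\le|f|^2$ for $f\in\cT$, where $\Pi$ projects orthogonally onto the
harmonic forms in $n$ variables. We use the isotropic restriction of
\cite{Ga}. The form $f-\Pi f$ is divisible by $\sum_ix_i^2$, so
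$f(y)=(\Pi f)(y,\mathrm iy,0)$ for $y\in\C^m$, with the zero omitted when $n$
is even. Since $y\mapsto(y,\mathrm iy,0)/\sqrt2$ is an isometry,
$|f|\le2^{d/2}|\Pi f|$.
\end{proof}

\section{Lower bounds for all linear programs}\label{sec:lower}

Fix integers $\kappa\ge1$ and $S\ge2\kappa$, and a small constant
$\epsilon_d>0$ chosen below. Put
\[
 \rho=e^{-1/S},\quad \rho'=e^{-d/\kappa},\quad \omega=(\rho\rho')^8,\quad
 \delta_0=\epsilon_dS^{-1/2}\kappa^{-d/2},\quad
 \delta=\delta_0e^{-2-2d}.
\]
Let $[t]=1+\omega+\dots+\omega^{t-1}$. The Gaussian binomial coefficient is
$\binom kj_\omega=\prod_{l=1}^j[k-l+1]/[l]$ for $0\le j\le k$, and zero
otherwise. For $k\ge1$ it satisfies
\begin{equation}\label{eq:pascal}
 \binom kj_\omega=\omega^j\binom{k-1}j_\omega+\binom{k-1}{j-1}_\omega,
\end{equation}
and in particular $\binom kj_\omega\le\binom kj$. For $G\in\cT$ and
$f\in L^2(\R^m,\gamma)$, our witness is
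\begin{equation}\label{eq:witness}
 \cL_G(f)=\sum_{j=0}^\kappa\frac{\mu_j}{j!}\ip{H_j(G)}{\hat f_{dj}},
 \qquad \mu_j=j!\binom\kappa j_\omega\delta^j .
\end{equation}
Here $H_j(G)$ is a Hermite tensor on the space $\cT$, and $\hat f_{dj}$ is
viewed in $\cT^{\otimes j}$. Note that $\cL_G(1)=1$. For $t\le\kappa$ we have
$e^{-8(d+1)}t\le[t]\le t$. Therefore
\begin{equation}\label{eq:mu}
 c\beta\le\frac{\mu_{j+1}}{\mu_j}\le C\beta\quad(0\le j\le\kappa/2),
 \qquad\text{where }\beta=S^{-1/2}\kappa^{1-d/2}.
\end{equation}

\subsection{The main lemma}

\begin{lemma}[Dimension-free positivity]\label{lem:main}
If $\epsilon_d$ is small enough in terms of $d$, then for every fixed
nonnegative $b\in L^4(\R^m,\gamma)$ and standard Gaussian $G\in\cT$,
\[
 \Pr\bigl[\cL_G(b)<-4e^{-\kappa}\|b\|_4\bigr]\le e^{-S}.
\]
\end{lemma}

The proof is in Section~\ref{sec:proofs}. We first establish two facts about
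thick sets and estimate the objective.

\subsection{Thick sets}

Fix absolute constants $\zeta$ and $\theta$ by $\zeta=1/(12e^3)$ and
$4(2\theta)^{1/4}=\zeta/3$. A Borel set $A$ in a Gaussian space is
\emph{$t$-thick} if $\OU_t\one_A\ge\theta$ at every point of $A$.

\begin{lemma}[Pruning]\label{lem:prune}
For $t>0$, every Borel set $A$ has a partition $A_1\cup A_2$ in which $A_1$
is $t$-thick and $\|\OU_t\one_{A_2}\|_*\le(\zeta/3)\sqrt{\gamma(A)}$.
\end{lemma}
\begin{proof}
Let $A^0=A$ and $A^{l+1}=\{y\in A^l:\OU_t\one_{A^l}(y)\ge\theta\}$. The set
$A_1=\bigcap_lA^l$ is thick by dominated convergence. Its complement $A_2$ in
$A$ is the disjoint union of the layers $Z_l=A^l\setminus A^{l+1}$. Put
$f=\OU_t\one_{A_2}$. Since $\OU_t$ is self-adjoint with spectrum in $[0,1]$,
\[
 \|f\|_2^2\le\ip{\one_{A_2}}{\OU_t\one_{A_2}}
 \le2\sum_l\ip{\one_{Z_l}}{\OU_t\one_{A^l}}\le2\theta\gamma(A).
\]
Also $\E f\le\gamma(A)$. The geometric mean of the two Markov bounds gives
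$\gamma(f>u)\le\sqrt{2\theta}\,u^{-3/2}\gamma(A)$. Integrate its square root
over $0<u<1$.
\end{proof}

\begin{lemma}[Pointwise domination]\label{lem:dom}
If $A$ is $t$-thick, then everywhere
\[
 |\nabla^l\OU_t\one_A|\le\theta^{-16}\sqrt{l!}\;t^{-l/2}\,\OU_{9t}\one_A .
\]
\end{lemma}
\begin{proof}
We may assume $\gamma(A)>0$. Iterating $\OU_t\one_A\ge\theta\one_A$ shows that
$\OU_{8t}\one_A\ge\theta^8$ on $A$. By \eqref{eq:harnack}, every point $z$
satisfies
\[
 \OU_{8t}\one_A(z)\ge\theta^{16}\exp\bigl(-\dist(z,A)^2/(16t)\bigr).
\]
Fix $y$, and put $Y=e^{-t}y+\sqrt{1-e^{-2t}}Z$ and
$X=\exp(\dist(Y,A)^2/(8t))$. Since $1-e^{-2t}\le2t$, \eqref{eq:maurey} gives
$\E X\le1/\OU_t\one_A(y)$. By Jensen's inequality,
\[
 \OU_{9t}\one_A(y)=\E\,\OU_{8t}\one_A(Y)\ge\theta^{16}\,\E X^{-1/2}
 \ge\theta^{16}\sqrt{\OU_t\one_A(y)} .
\]
Now apply \eqref{eq:deriv}.
\end{proof}

\subsection{The value of the powered objective}

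Put $\Gamma=\beta m^{(d-1)/2}$, which will be the order of the gap, and
$\tau=q/m$. For standard Gaussian $x\in\R^m$ define
$X_{\alpha,\alpha',h}=\E\,\nabla^\alpha\bigl(x^{\otimes\alpha'}|x|^{2h}\bigr)$.
Appendix~\ref{app:tensor} proves the following bound.

\begin{lemma}\label{lem:tensor}
If $h\le q\le m$ and $1\le U=\alpha+\alpha'\le m$, then
\[
 |X_{\alpha,\alpha',h}|\le
 \Rad_{m,h}\,\tau^{(\alpha-\alpha')_+/2}(18Um)^{U/4}.
\]
\end{lemma}

\begin{lemma}[Objective and normalization]\label{lem:obj}
There is $\tau_d>0$ such that the following holds when $\tau\le\tau_d$,
$\kappa\ge2q$ and $\Gamma\ge1$. For $(G,Q)$ as in Lemma~\ref{lem:input}, with
probability at least $1-2e^{-c/\tau}$,
\[
 \cL_G(Q^r)\ge(c\beta m^d)^r\qquad\text{and}\qquad
 \cL_G(|x|^{2q})\le2(3m)^q .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the chaos expansion.} Colons denote Wick products in the random
coefficients. For a polynomial $f$,
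\[
 \ip{H_j(G)}{\hat f_{dj}}=\E_x\bigl[\wick{G(\partial)^j}\,f(x)\bigr].
\]
For $f=Q^r$, only $j\le r$ contributes. We have
$\E G(\xi)Q(x)=\lambda\ip\xi x^d$, so Wick's product formula \cite{Jan} gives
\[
 \frac{\wick{G(\xi)^j}}{j!}\,Q(x)^r
 =\sum_{\substack{k+p=j\\ l+p+2i=r}}
 \frac{r!\,\lambda^pv^i}{k!\,l!\,p!\,i!\,2^i}\,
 \ip\xi x^{dp}|x|^{2di}\,\wick{G(\xi)^kQ(x)^l}.
\]
Replace $\xi$ by $\partial$, placing all derivatives on the left. If $f$ is
homogeneous of degree $e$, repeated use of Euler's identity gives
\[
 \sum_{i_1,\dots,i_N}\partial_{i_1}\cdots\partial_{i_N}
 (x_{i_1}\cdots x_{i_N}f)=(m+e)_Nf.
\]
Take $N=dp$ and $e=q-dp$. We obtain $\cL_G(Q^r)=\sum\ell_{k,l,i}$, summed
over $p=r-l-2i\ge0$ and $k+p\le r$, where
\[
 \ell_{k,l,i}=\frac{r!\,\mu_{k+p}\lambda^pv^i\,(m+q-dp)_{dp}}
   {k!\,l!\,p!\,i!\,2^i}\,
 \ip{\wick{G^{\otimes k}\otimes Q^{\otimes l}}}{X_{dk,dl,di}} .
\]
This term lies in the chaos of order $u=k+l\le2r$. The terms $\ell_{0,0,i}$
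are positive constants. Their sum $\bar\ell$ is the mean, and
\[
 \bar\ell\ge\ell_{0,0,0}=\mu_r\lambda^r(m)_q\ge(c\beta m^d)^r .
\]

\emph{Step 2: comparison with the mean.} Let $u\ge1$. Both $G$ and $Q$ are
images of one standard Gaussian vector under contractions. By
\eqref{eq:hermite}, the inner product in $\ell_{k,l,i}$ has $L^2$ norm at most
$\sqrt{u!}\,|X_{dk,dl,di}|$. Since $X_{0,0,di}=\Rad_{m,di}$,
Lemma~\ref{lem:tensor} gives
\[
 \frac{\|\ell_{k,l,i}\|_2}{\ell_{0,0,i}}
 \le\frac{\mu_{p+k}}{\mu_{p+l}}\cdot
 \frac{(p+l)!}{p!\,\lambda^l\,(m+2di)_{dl}}\cdot
 \frac{\sqrt{u!}\,(18dum)^{du/4}}{k!\,l!}\cdot\tau^{d(k-l)_+/2}.
\]
The first factor is at most $C^u\beta^{k-l}$ by \eqref{eq:mu}. The second is
at most $(Cq/m^d)^l$. The third is at most
$C^uu^{-u/2}(um)^{du/4}\le C^um^{(d-1)u/2}$, because $d\ge2$ and $u\le m$.
Consequently
\begin{equation}\label{eq:ratio}
 \frac{\|\ell_{k,l,i}\|_2}{\ell_{0,0,i}}
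 \le C^u\,\Gamma^{k-l}\,\tau^{\,l+d(k-l)_+/2}\le(C\sqrt\tau)^u .
\end{equation}
For $k\le l$, the last step uses $\Gamma\ge1$. For $k>l$, it uses
$\Gamma\le\tau^{-(d-1)/2}$, which follows from $S,\kappa\ge q$.

\emph{Step 3: concentration.} Sum \eqref{eq:ratio} over $i$ and over the
$u+1$ pairs $(k,l)$. Take $p_0=c/\tau$ with $c$ small, and then $\tau_d$ so
small that $p_0\ge2$. Hypercontractivity gives
\[
 \|\cL_G(Q^r)-\bar\ell\|_{p_0}
 \le\bar\ell\sum_{u\ge1}(u+1)(C\sqrt{p_0\tau})^u\le\frac{\bar\ell}{2e}.
\]
So $\cL_G(Q^r)\ge\bar\ell/2$ except with probability $e^{-p_0}$.

Finally,
$\cL_G(|x|^{2q})=\sum_{k\le2r}\frac{\mu_k}{k!}\ip{H_k(G)}{X_{dk,0,q}}$. Its
mean is $\Rad_{m,q}\le(3m)^q$. The estimates of Step~2 with $l=0$ bound the
$L^2$ norm of the $k$th term by $(C\sqrt\tau)^k\Rad_{m,q}$. The same
concentration argument proves the second claim.
\end{proof}

\subsection{Proof of the main lemma and main theorem}\label{sec:proofs}

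\begin{proof}[Proof of Lemma~\ref{lem:main}]
Write $\OU=\OU_{1/S}$ for noise on $\cT$ and $\OU'=\OU_{1/\kappa}$ for noise
on $\R^m$. They multiply $\hat a_j$ by $\rho^j$ and $\hat b_{dj}$ by
$\rho'^j$, respectively. For $0\le i\le2S$, $0\le i'\le2\kappa$ and
$0\le k\le\kappa$, put $\delta_{i,i'}=\delta_0\rho^i\rho'^{\,i'}$ and
\[
 \Phi_{i,i',k}(a,b)=\sum_{j=0}^k\binom kj_\omega\delta_{i,i'}^j\,
 \ip{\hat a_j}{\hat b_{dj}}.
\]
This bilinear form has a polynomial kernel, and
$\Phi_{2S,2\kappa,\kappa}(a,b)=\E_G[a(G)\cL_G(b)]$. With $K=12/\zeta$, we
claim that all $a,b\ge0$ with finite $\|\cdot\|_*$ satisfy
\begin{equation}\label{eq:claim}
 -\Phi_{i,i',k}(a,b)\le e^{2\kappa}K^k
 \bigl(\zeta^{i'}\E a+\zeta^i\|a\|_*\bigr)\|b\|_* .
\end{equation}
We use induction on $i+i'$. By integrating over level sets, it suffices at
each stage to treat $a=\one_A$ and $b=\one_B$.

\emph{Step 1: boundary cases.} For $k=0$ the form equals
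$\gamma(A)\gamma(B)\ge0$. For the cases $i=0$ and $i'=0$, let
$p=8S\log(1/\zeta)/\kappa\ge4$. H\"older's inequality and \eqref{eq:hermite}
give
\begin{align*}
 |\Phi_{i,i',k}(\one_A,\one_B)|
 &\le\gamma(A)^{1-1/p}\sqrt{\gamma(B)}\,
   \sum_j\binom kj\bigl(\delta_0\sqrt{p\kappa}\,(d\kappa)^{d/2}\bigr)^j\\
 &\le e^\kappa\gamma(A)^{1-1/p}\sqrt{\gamma(B)},
\end{align*}
provided $\epsilon_d\,d^{d/2}\sqrt{8\log(1/\zeta)}\le1$. This settles $i=0$.
It also settles $i'=0$. Indeed, if $\gamma(A)\ge\zeta^{8S}$, then
$\gamma(A)^{1-1/p}\le e^\kappa\gamma(A)$. Otherwise
$\gamma(A)^{1-1/p}\le\gamma(A)^{3/4}\le\zeta^{2S}\sqrt{\gamma(A)}$.

\emph{Step 2: the pruned parts.} Now let $i,i',k\ge1$. Apply
Lemma~\ref{lem:prune} to $A$ with $t=1/S$ and to $B$ with $t=1/\kappa$. Split
$A\times B$ into $A_2\times B$, $A_1\times B_2$ and $A_1\times B_1$. Put
$N=e^{2\kappa}K^k\sqrt{\gamma(B)}$. By definition,
\[
 \Phi_{i,i',k}(a,b)=\Phi_{i-1,i',k}(\OU a,b)=\Phi_{i,i'-1,k}(a,\OU'b).
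\]
The induction hypothesis therefore gives
\begin{align}
 -\Phi_{i,i',k}(\one_{A_2},\one_B)
 &\le N\Bigl(\zeta^{i'}\gamma(A_2)+\tfrac13\zeta^i\sqrt{\gamma(A)}\Bigr),
 \label{eq:piece1}\\
 -\Phi_{i,i',k}(\one_{A_1},\one_{B_2})
 &\le\tfrac13N\Bigl(\zeta^{i'}\gamma(A_1)+\zeta^i\sqrt{\gamma(A)}\Bigr)=:\eta .
 \label{eq:piece2}
\end{align}

\emph{Step 3: the thick parts.} Put $\Phi'=\Phi_{i-1,i'-1,k-1}$ and
\[
 \tilde a=\OU^9\one_{A_1},\qquad \tilde b=\OU'^{\,9}\one_{B_1},\qquad
 u=\nabla\OU\one_{A_1},\qquad u'=\nabla^d\OU'\one_{B_1}.
\]
Both $u$ and $u'$ take values in $\cT$. Let $u_e,u'_e$ be their coordinates
in an orthonormal basis. We have the identity
\begin{equation}\label{eq:recur}
 \Phi_{i,i',k}(\one_{A_1},\one_{B_1})
 =\Phi'(\tilde a,\tilde b)+\delta_{i-1,i'-1}\sum_e\Phi'(u_e,u'_e).
\end{equation}
To check it, let $\pi_j$ be the inner product of the $j$th Hermite
coefficient of $\one_{A_1}$ with the $dj$th of $\one_{B_1}$. The coefficient
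of $\pi_j$ in the first term on the right is
\[
 \binom{k-1}j_\omega\delta_{i-1,i'-1}^j(\rho\rho')^{9j}
 =\omega^j\binom{k-1}j_\omega\delta_{i,i'}^j .
\]
Also
$\sum_e\ip{\E\nabla^{j-1}u_e}{\E\nabla^{d(j-1)}u'_e}=(\rho\rho')^j\pi_j$, so
its coefficient in the second term is
$\binom{k-1}{j-1}_\omega\delta_{i,i'}^j$. Thus \eqref{eq:recur} follows from
\eqref{eq:pascal}.

We have $\E\tilde a=\gamma(A_1)$, and \eqref{eq:star} gives
$\|\tilde a\|_*\le\sqrt{\gamma(A)}$ and $\|\tilde b\|_*\le\sqrt{\gamma(B)}$.
Let $\chi,\chi'$ take values in $[-1,1]$. Then
$0\le\tilde a(1\pm\chi)\le2\tilde a$, and likewise for $\tilde b$. Since
$4/(K\zeta)=1/3$, the induction hypothesis yields
\[
 \Phi'(\tilde a,\tilde b)+\Phi'(\tilde a\chi,\tilde b\chi')
 =\frac12\sum_\pm\Phi'\bigl(\tilde a(1\pm\chi),\tilde b(1\pm\chi')\bigr)
 \ge-\eta .
\]
Changing the sign of $\chi$, we conclude that
$|\Phi'(\tilde a\chi,\tilde b\chi')|\le\Phi'(\tilde a,\tilde b)+\eta$.
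By Lemma~\ref{lem:dom},
\[
 |u|\le\theta^{-16}\sqrt S\,\tilde a,\qquad
 |u'|\le\theta^{-16}\sqrt{d!}\,\kappa^{d/2}\,\tilde b .
\]
Apply Fact~\ref{fact:groth} to the kernel of $\Phi'$ multiplied by
$\tilde a\otimes\tilde b$. It gives
\[
 \delta_0\Bigl|\sum_e\Phi'(u_e,u'_e)\Bigr|
 \le2\epsilon_d\theta^{-32}\sqrt{d!}\,
   \bigl(\Phi'(\tilde a,\tilde b)+\eta\bigr)
 \le\Phi'(\tilde a,\tilde b)+\eta,
\]
provided $2\epsilon_d\theta^{-32}\sqrt{d!}\le1$. Since
$\delta_{i-1,i'-1}\le\delta_0$, \eqref{eq:recur} shows that
$-\Phi_{i,i',k}(\one_{A_1},\one_{B_1})\le\eta$. Adding \eqref{eq:piece1} and
\eqref{eq:piece2} proves \eqref{eq:claim}.

\emph{Step 4: conclusion.} We have $e^2K\zeta^2=e^{-1}$ and $\kappa\le S$. At
$(i,i',k)=(2S,2\kappa,\kappa)$, \eqref{eq:claim} therefore implies
\[
 -\E_G[\one_A(G)\cL_G(b)]
 \le\bigl(e^{-\kappa}\gamma(A)+e^{-S}\sqrt{\gamma(A)}\bigr)\|b\|_* .
\]
Take $A=\{G:\cL_G(b)<-2e^{-\kappa}\|b\|_*\}$. Then
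$e^{-\kappa}\gamma(A)\le e^{-S}\sqrt{\gamma(A)}$, so
$\gamma(A)\le e^{-2(S-\kappa)}\le e^{-S}$. Finally use
$\|b\|_*\le2\|b\|_4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\kappa=\lceil K_d\min\{D,s\}\rceil$ and $S=4\lceil K_ds\rceil$, where
$K_d\ge2$ is chosen below. Then $\Gamma=(m/\kappa)^{d/2-1}\sqrt{m/S}$ has the
order of the right side of \eqref{eq:main}. If $\Gamma<1$ or $q>\tau_dm$, that
side is at most one for small $c_d$, and there is nothing to prove. We may
thus use Lemma~\ref{lem:obj}.

For $x\in\R^m\setminus\{0\}$ put $R=|x|/\sqrt m$. List the nonnegative
functions
\[
 R^q\,g(x/|x|)\quad(g\in\cG\cup\{1\}),\qquad 1+R^{2q}-R^q
\]
as $b_1,b_2,\dots$; there are at most $M+2$ of them. By Lemma~\ref{lem:main},
except with probability $(M+2)e^{-S}\le e^{-s}$,
\begin{equation}\label{eq:good}
 \cL_G(b_i)\ge-4e^{-\kappa}\|b_i\|_4\qquad\text{for all }i.
\end{equation}
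Work on this event and on the events of Lemmas~\ref{lem:input}
and~\ref{lem:obj}. Their intersection has the required probability.

We may assume that the LP value is finite. Let $U>\PowLP_{q,\cG}(W)^r$.
Restrict a certificate for $U-W^r$ to $\Sph^{m-1}$, multiply it by $R^q$, and
add $U(1+R^{2q}-R^q)$. We obtain weights $y_i\ge0$ with
\[
 F:=U(1+R^{2q})-m^{-q/2}Q(x)^r=\sum_iy_ib_i .
\]
Since $U\ge\|W\|_\infty^r$, we have $0\le F\le2U(1+R^{2q})$. As $q\le m$,
this gives $\|F\|_4\le C^qU$.

We bound $\sum_iy_i\|b_i\|_4$ in two ways. Each $y_ib_i$ is at most $F$, so
the sum is at most $(M+2)C^qU\le e^{Cs}U$. If $D$ is finite, then
$\|b_i\|_4\le C^D\E b_i$ for all $i$. This follows from \eqref{eq:l4l1}, the
independence of radius and direction, and the bounds $\E R^q\ge1$ and
$1+R^{2q}-R^q\ge3/4$. In that case the sum is also at most
$C^D\E F\le e^{CD}U$.

For large enough $K_d$, \eqref{eq:good} now gives $\cL_G(F)\ge-U$. By
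Lemma~\ref{lem:obj},
\[
 (c\beta m^{d/2})^r\le m^{-q/2}\cL_G(Q^r)
 \le U\bigl(2+\cL_G(R^{2q})\bigr)\le4\cdot3^q\,U .
\]
Hence $\PowLP_{q,\cG}(W)\ge c\beta m^{d/2}=c\,\Gamma\sqrt m$. Divide by
$\|W\|_\infty\le C\sqrt n$.
\end{proof}

\subsection{Sherali--Adams-type products}

The products of at most $D$ of the polynomials $1\pm x_i$ number at most
$\binom{2n+D}D$. For $q\le D\le n$, Theorem~\ref{thm:main} gives this
hierarchy a gap of at least
\[
 c_d\,\frac{(n/D)^{(d-1)/2}}{\sqrt{\log(en/D)}},
\]
including for the direct objective $\cL(P)$. The same bound holds for
products of at most $D$ members of any fixed list of $2n$ tests, polynomial or
not, with $\sqrt{\log(en/D)}$ replaced by its $(d-1)$th power.

\section{Matching relaxations}\label{sec:upper}

Let $T$ be the symmetric multilinear form of $P$, extended to $\C^n$. Scale
$P\ne0$ so that the maximum of $|T|$ on complex unit vectors is one.
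Polarization and splitting into real and imaginary parts give
$\|P\|_\infty\ge c$. It suffices to bound $\val_\cG(P^r)$ for all such $P$,
since $-P$ has the same normalization.

\subsection{Arbitrary lifts}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
\emph{Step 1: a norming set.} We use Barvinok's comparison of $L^\infty$ and
$L^{2k}$ norms \cite{Bar}. Let $f$ be a form of degree $r$ and
$k=\lceil s/r\rceil$, so that $s\le rk\le2s$. The reproducing kernel of the
forms of degree $rk$ is constant on the diagonal of the sphere, where it
equals their dimension. Hence
\[
 \|f^k\|_\infty^2\le\binom{n+rk-1}{rk}\|f^k\|_2^2
 \le(3en/s)^{rk}\|f^k\|_2^2 .
\]
Put $\Lambda=2(3en/s)^{r/2}$. By \eqref{eq:sph-hc} and the Paley--Zygmund
inequality, $|f|\ge\|f\|_\infty/\Lambda$ on a set of measure at least
$9^{-2s}/4$. This set is the preimage of two halfspaces under
$u\mapsto u^{\otimes r}$, in dimension $N=\binom{n+r-1}r\le e^{O(s)}$.
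Fact~\ref{fact:net} gives $e^{O(s)}$ unit vectors $u_i$ such that
$\|f\|_\infty\le\Lambda\max_i|f(u_i)|$ for every $f$. By duality, each unit
vector $x$ has a representation
\[
 x^{\otimes r}=\sum_i\psi_i(x)u_i^{\otimes r},\qquad
 \sum_i|\psi_i(x)|\le\Lambda .
\]

\emph{Step 2: the tests.} For $I=(i_1,\dots,i_{d-1})$ put
$\Psi_I=\prod_l\psi_{i_l}$ and $w_I=T(u_{i_1},\dots,u_{i_{d-1}},\cdot)$. Then
$|w_I|\le1$. The function $T^r$ is a form of degree $r$ in each argument, so
\[
 P(x)^r=\sum_I\Psi_I(x)\,\ip{w_I^{\otimes r}}{x^{\otimes r}} .
\]
Let $y_1(x),\dots,y_N(x)$ be orthonormal coordinates of $x^{\otimes r}$. Our
$e^{O(s)}$ tests are
\[
 |\Psi_I|,\qquad \Lambda^{d-1}-\sum_I|\Psi_I|,\qquad
 \tfrac12|\Psi_I|(t^2+y_\alpha^2)\pm t\Psi_Iy_\alpha
 \quad\bigl(t\in\{0,\tfrac1N,\dots,1\}\bigr).
\]
Fix $I$, and let $z_\alpha$ be the coordinates of $w_I^{\otimes r}$. Round
$|z_\alpha|$ up to a grid value $t_\alpha$. Then $\sum_\alpha t_\alpha^2\le4$,
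and $\frac12|\Psi_I|(t_\alpha^2+y_\alpha^2)-z_\alpha\Psi_Iy_\alpha$ is a
convex combination of two tests. Sum over $\alpha$, using
$\sum_\alpha y_\alpha^2=1$, and then over $I$. With the first two kinds of
tests, this certifies $\val_\cG(P^r)\le\frac52\Lambda^{d-1}$.
\end{proof}

\subsection{Tests of bounded degree}

We reweight $d-2$ arguments by high powers of linear forms, in the spirit of
\cite{BGGLT,JWX}. The spectral step of those papers is replaced by a weak
coupling of two Gaussian vectors. One coupling handles the entire $r$th
power, which keeps the size at $e^{O(s)}$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
\emph{Step 1: a random test.} Put $h=\lceil q/2\rceil$ and
$t=\lfloor(D-2h)/(2d)\rfloor$, so that $D/(4d)\le t+r\le D$. Under a law
$\nu$, let $u_1,\dots,u_{d-2}$ be uniform unit vectors in $\C^n$ and let
$v,v'$ be standard complex Gaussian vectors, all independent. For real $x$
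define
\[
 z_l=\sqrt{\frac n{t+r}}\;\overline{u_l^\top x}\quad(l\le d-2),\qquad
 z_{d-1}=\frac{v^\top x}{\sqrt r},\qquad z_d=\frac{v'^\top x}{\sqrt r}.
\]
For unit $x$ and a uniform complex unit vector $u$ we have
$\E|u^\top x|^{2j}=\alpha_j:=j!/(n)_j$. Set
\[
 w(x)=\prod_{l\le d-2}\frac{|u_l^\top x|^{2t}}{\alpha_t},\qquad
 g(x)=w(x)\Bigl(1+\sum_{l=1}^d|z_l|^{2h}
       -\operatorname{Re}\,(z_1\cdots z_d)^r\Bigr).
\]
Then $g$ is a nonnegative real polynomial of degree at most $D$.

\emph{Step 2: a certificate for $P$.} Define a second law $\nu_P$ by keeping
the $u_l$ and $v$, and putting
\[
 v'=B\bar v+(I-BB^*)^{1/2}v'',\qquad
 B=\eta\,T(u_1,\dots,u_{d-2},\cdot,\cdot),\qquad \eta=\tfrac12\sqrt{s/n},
\]
with $v''$ an independent standard complex Gaussian. Given the $u_l$, each of
$v,v'$ is still standard, and their $2n$ real canonical correlations are at
most $\eta$. A real Gaussian pair of correlation $\varrho$ has a density of
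squared $L^2$ norm $(1-\varrho^2)^{-1}$ with respect to an independent pair.
Thus
\begin{equation}\label{eq:chi}
 \E_\nu(d\nu_P/d\nu)^2\le(1-\eta^2)^{-2n}\le e^s .
\end{equation}

Fix a unit vector $x$. Given the $u_l$, Wick's formula shows that
$(z_{d-1}z_d)^r$ has mean $r!\,r^{-r}(x^\top Bx)^r$. For a holomorphic form
$f$ of degree $r$, averaging over the phase of the component of $u$
orthogonal to $x$ gives
\[
 \E\bigl[|u^\top x|^{2t}(\overline{u^\top x})^rf(u)\bigr]=\alpha_{t+r}f(x).
\]
Apply this to each $u_l$. On the sphere we obtain
\begin{equation}\label{eq:cert}
 \E_{\nu_P}g=\Lambda_0-\Lambda_1P^r,\qquad
 \Lambda_1=\eta^r\frac{r!}{r^r}
 \Bigl(\frac{\alpha_{t+r}}{\alpha_t}\Bigl(\frac n{t+r}\Bigr)^{r/2}\Bigr)^{d-2},
\end{equation}
where
\[
 \Lambda_0=1+(d-2)\frac{\alpha_{t+h}}{\alpha_t}\Bigl(\frac n{t+r}\Bigr)^h
 +2\frac{h!}{r^h}\le1+d^{h+1}\le C^r .
\]
Moreover $\alpha_{t+r}/\alpha_t=(t+1)_r/(n+t)_r\ge((t+r)/(2en))^r$. Therefore
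$\Lambda_1^{1/r}\ge c(D/n)^{d/2-1}\sqrt{s/n}$.

\emph{Step 3: a finite family.} The polynomials of degree at most $D$ on the
sphere form a space of dimension $N\le e^{O(s)}$. Choose an Auerbach basis
$f_1,\dots,f_N$ for the supremum norm: each $f_i$ and each coordinate
functional has norm one. The tests $1\pm f_i$ force
$|\cL(f)|\le N\|f\|_\infty$ for every feasible $\cL$. By
Fact~\ref{fact:net}, we can add $O((N/\epsilon)\log(N/\epsilon))$ realizations
of $g$ so that every feasible $\cL$ also satisfies $\nu(\cL(g)<0)\le\epsilon$.
None of these tests depends on $P$.

By \eqref{eq:chi}, $\nu_P(\cL(g)<0)\le(e^s\epsilon)^{1/2}$. Furthermore,
\[
 \|g\|_\infty\le2\alpha_t^{-(d-2)}
 \bigl(1+d(n/r)^h+(|v|^2/r)^h+(|v'|^2/r)^h\bigr).
\]
The right side has $L^2(\nu_P)$ norm $e^{O(s)}$, because
$\alpha_t^{-1}=\binom{n+t-1}t$, $\E|v|^{4h}=(n)_{2h}$ and
$s\ge D\log(en/D)$. By \eqref{eq:cert} and Cauchy--Schwarz,
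\[
 \Lambda_0-\Lambda_1\cL(P^r)=\E_{\nu_P}\cL(g)
 \ge-Ne^{O(s)}(e^s\epsilon)^{1/4}\ge-1
\]
for $\epsilon=e^{-Cs}$ with $C$ large. The family has $e^{O(s)}$ members, and
$\val_\cG(P^r)\le(\Lambda_0+1)/\Lambda_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
For the upper bounds, use Theorem~\ref{thm:upper} with $s=(\log M)/C_d$. For
the lower bounds, use Theorem~\ref{thm:main} with $s=\log M$. Its event has
positive probability unless $q\ge cn$, and in that case the claimed orders
are constant.
\end{proof}

\subsection{Future directions}

\paragraph{Other sizes.}
Theorem~\ref{thm:main} holds for every $M$. For finite $D$ we have not shown
that it is sharp when $\log M<C_dD\log(en/D)$ or $\log M>n$.

\paragraph{Explicit families.}
Both upper bounds rely on Fact~\ref{fact:net}. The tests of \cite{Gb} are
explicit, and it would be useful to have explicit tests that remain optimal
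as $q$ grows.

\section*{Disclosure of AI assistance}
This paper, including its proofs, was produced by an AI system. It has not
been refereed or formally verified.

\begin{thebibliography}{BGGLT17}
\bibitem[Bar02]{Bar} A.~Barvinok. Estimating $L^\infty$ norms by $L^{2k}$
norms for functions on orbits. \emph{Found. Comput. Math.} 2 (2002).
\bibitem[BEHW89]{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~Warmuth.
Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36 (1989).
\bibitem[BGGLT17]{BGGLT} V.~Bhattiprolu, M.~Ghosh, V.~Guruswami, E.~Lee and
M.~Tulsiani. Weak decoupling, polynomial folds, and approximate optimization
over the sphere. arXiv:1611.05998.
\bibitem[BR19]{BR} J.~Brown-Cohen and P.~Raghavendra. Extended formulation
lower bounds for refuting random CSPs. arXiv:1911.02911.
\bibitem[Faw18]{Faw} H.~Fawzi. On polyhedral approximations of the positive
semidefinite cone. arXiv:1811.09649.
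\bibitem[Gho26a]{Ga} M.~Ghosh. Hardness of approximation for polynomial
optimization over sphere for linear programming relaxation hierarchy.
arXiv preprint, November 2026.
\bibitem[Gho26b]{Gb} M.~Ghosh. Random harmonics and LP integrality gaps for
polynomial optimization on the sphere. arXiv:2611.08836, version dated
December 30, 2026.
\bibitem[HHJL23]{HHJL} S.~He, H.~Hu, B.~Jiang and Z.~Li. Approximating tensor
norms via sphere covering: bridging the gap between primal and dual.
arXiv:2302.14219.
\bibitem[HKP+17]{HKP} S.~Hopkins, P.~Kothari, A.~Potechin, P.~Raghavendra,
T.~Schramm and D.~Steurer. The power of sum-of-squares for detecting hidden
structures. arXiv:1710.05017.
\bibitem[HW87]{HW} D.~Haussler and E.~Welzl. $\epsilon$-nets and simplex range
queries. \emph{Discrete Comput. Geom.} 2 (1987).
\bibitem[Jan97]{Jan} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge
University Press, 1997.
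\bibitem[JWX26]{JWX} F.~G.~Jeronimo, P.~Wu and H.~Xu. An argmax principle for
sum-of-squares relaxations on the sphere. arXiv:2608.02594.
\bibitem[KL26]{KL} P.~Kothari and A.~Lin. Exponential lower bounds on
semidefinite programming relaxations for CSPs. arXiv:2612.02300.
\bibitem[Mau91]{Mau} B.~Maurey. Some deviation inequalities. \emph{Geom.
Funct. Anal.} 1 (1991).
\bibitem[Pis12]{Pis} G.~Pisier. Grothendieck's theorem, past and present.
\emph{Bull. Amer. Math. Soc.} 49 (2012).
\bibitem[PP26]{PP} N.~Pelleriti and S.~Pokutta. Exponential lower bounds for
linear and semidefinite formulations and their approximations via bounded
independence. arXiv:2612.35578.
\bibitem[RM99]{RM} R.~Raz and P.~McKenzie. Separation of the monotone NC
hierarchy. \emph{Combinatorica} 19 (1999).
\bibitem[Wan97]{Wang} F.-Y.~Wang. Logarithmic Sobolev inequalities on
noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields} 109
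(1997).
\end{thebibliography}

\appendix
\section{Proof of the tensor moment estimate}\label{app:tensor}

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
The entries of $X_{\alpha,\alpha',h}$ are the derivatives at the origin, of
order $\alpha$ in $\xi$ and $\alpha'$ in $\eta$, of
\[
 J(\xi,\eta)=\E\bigl[e^{\ip\eta{x+\xi}}|x+\xi|^{2h}\bigr]
 =e^{\ip\xi\eta+|\eta|^2/2}\,\E|x+\xi+\eta|^{2h}.
\]
Gaussian convolution acts on polynomials as $e^{\Delta/2}$, and
$\Delta|y|^{2l}=2l(m+2l-2)|y|^{2l-2}$. Hence
\[
 \E|x+y|^{2h}=\Rad_{m,h}\sum_{l=0}^h\binom hl\frac{|y|^{2l}}{\Rad_{m,l}},
 \qquad \binom hl\frac1{\Rad_{m,l}}\le\frac{\tau^l}{l!}.
\]
So the Taylor coefficients of $J$ are nonnegative and are at most those of
\[
 \Rad_{m,h}\exp\bigl(\tau|\xi|^2+3\ip\xi\eta+\tfrac32|\eta|^2\bigr).
\]
When this exponential is expanded, a term of bidegree $(\alpha,\alpha')$ uses
the factor $\tau|\xi|^2$ at least $(\alpha-\alpha')_+/2$ times. In that
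bidegree, the coefficients are thus at most those of
$\Rad_{m,h}\tau^{(\alpha-\alpha')_+/2}\exp(\frac32|\xi+\eta|^2)$. Entrywise,
this says
\[
 0\le X_{\alpha,\alpha',h}\le
 \Rad_{m,h}\,\tau^{(\alpha-\alpha')_+/2}\,3^{U/2}\,\E x^{\otimes U}.
\]
The last tensor vanishes for odd $U$. For even $U$ and an independent copy
$x'$ of $x$,
\[
 |\E x^{\otimes U}|^2=\E\ip x{x'}^U=(U-1)!!\,\Rad_{m,U/2}\le(2Um)^{U/2}.
 \qedhere
\]
\end{proof}

\end{document}
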